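\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\esssup}{ess\,sup}

\title{A Short Proof of the Small-Radius Optimality of Uniform Unpredictable Control with Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Qu, He, Li and Duan that, under variance bounds, a perturbation uniform on a box minimizes the probability of predicting the next output of a linear system to within a small radius. We give a proof that rests on one inequality, for the expectation of a product of truncated parabolas. It shows that every other density with independent components and the same bounds is strictly worse at all sufficiently small radii, where the threshold depends on the density. Continuity is not needed. The result covers the original model of independent inputs whenever that model can produce the uniform distribution at all. The same weight shows that, among independent zero-mean components, no density improves on the box by more than a relative amount quadratic in the radius. Last, we show that two stronger readings of the original statement are false. The radius cannot in general be chosen before the competing density, and with two or more outputs independence cannot be dropped.
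\end{abstract}

\section{Introduction}
A controller can protect the future outputs of a linear system by adding a random term to its input. Qu, He, Li and Duan \cite{qu} call this \emph{unpredictable control} and ask how the random term should be distributed. Their Theorem~2, which we take as their main theorem because it is the one that names a distribution, answers that the resulting output perturbation should be uniform on a box. The criterion is the probability that the best prediction falls within a small radius $\alpha$ of the true output. Our aim is a short and complete proof of this result.

\subsection{Motivations and Challenges}
The argument in \cite[Appendix~B]{qu} assumes that a competitor does at least as well as the box, and compares second moments inside and outside the box. It needs every point outside the box to be farther from the origin than the corners are. This fails with two or more outputs, as a point just beyond the center of a face shows. Hence shortening that argument is not enough.

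The statement also needs care in two places. First, it starts from a continuous density and then asserts that a suitable $\alpha$ exists, and its proof keeps one competitor fixed while $\alpha\to0$. We keep this order of quantifiers. Second, independence of the inputs is a standing assumption of \cite[Section~2.2]{qu}, but it is not repeated among the displayed constraints of the optimization problem. We keep this assumption. \emph{If $\alpha$ must be the same for all competitors, or if only the displayed constraints are imposed, the statement is false.} We give counterexamples to both readings.

\subsection{Key Idea and Contributions}
Let $\theta$ have independent components with $\E\theta_i^2\le\sigma_i^2$, let $U$ be uniform on the centered box with variances $\sigma_i^2$, and write $t^+=\max\{t,0\}$. Since $t^+\ge t$,
\[
\E\prod_i(3\sigma_i^2-\theta_i^2)^+\ \ge\ \prod_i 2\sigma_i^2\ =\ \E\prod_i(3\sigma_i^2-U_i^2)^+ .
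\]
The weight is positive inside the box and zero outside. Therefore the density of $\theta$ either equals that of $U$ or exceeds it somewhere, and the attacker aims there. This observation leads to three contributions.
\begin{itemize}
\item We prove that the box is the unique optimum for small radii among densities with independent components, without assuming continuity. We also check that the input model of \cite{qu} supplies this independence whenever the box is feasible in it.
\item For independent zero-mean components, shifting the weight bounds the relative advantage of all competitors at once by an explicit multiple of $\alpha^2$.
\item We refute the two stronger readings with continuous densities, at every radius allowed in the original statement.
\end{itemize}

\subsection{Related Works}
\subsubsection{Uniform noise in privacy and control}
He, Cai and Guan \cite{he18} measure disclosure by the largest noise mass in a window of given width. The conference version of \cite{qu} is \cite{li20}, and related claims about uniform noise appear in \cite{he22,qu22}.

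\subsubsection{Peak density and variance}
The mathematics behind the theorem is classical. A scalar density with essential supremum $M$ and variance $\sigma^2$ satisfies $M^2\sigma^2\ge1/12$, with equality only for a uniform law on an interval. Bobkov and G\"otze \cite[Section~2]{bg} trace the inequality to Statulevi\v{c}ius. The shortest proof we know uses the bathtub principle \cite[Theorem~1.14]{ll}, as written out by P\"a\"akk\"onen \cite[Lemma~2 and Corollary~1]{paa}. Without independence, the extremal laws in higher dimension are uniform on ellipsoids, by work of Hensley \cite{hen} and Ball \cite{ball}; see also \cite[Section~III]{bm}.

These results give the closest earlier route to our Theorem~\ref{thm:main}. One introduces the peak height of each marginal, builds a uniform comparison density of that height, and applies the bathtub inequality. One then solves for the heights, multiplies them, and collects the equality cases. Our proof replaces these steps by the inequality displayed above, with one weight that does not depend on the competitor. Each factor of the weight is the positive part of the quadratic multiplier used in the bathtub argument, so our proof is a streamlining of that idea and not a new inequality for peak densities. Truncated quadratics are also familiar as maximizers of R\'enyi entropy \cite{jv}.

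\subsubsection{Concentration functions}
At a fixed radius, the attacker's success probability is L\'evy's concentration function. Bobkov and Chistyakov \cite{bc} study it as the peak density of a uniformly smoothed variable, and we borrow this device in Theorem~\ref{thm:gap}. In one dimension the sharp lower bound in terms of variance is due to L\'evy; see \cite{fhs}. Our scalar counterexample is a smoothed version of his lattice extremizer. No proof below relies on the results cited in this section.

\subsection{Organization}
Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:con} closes the paper. The appendices prove the theorems.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Control and Prediction Models}
Following \cite{qu}, consider
\[
x(k+1)=Ax(k)+B\bigl(u(k)+u_e(k)\bigr),\qquad y(k)=Cx(k)\in\R^m,
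\]
where $u_e(k)\in\R^p$ is random. From estimates $\hat x(k)$ and $\hat u(k)$ formed before $u_e(k)$ is drawn, the attacker predicts $\hat y(k+1)=C(A\hat x(k)+B\hat u(k))$. As in the original theorem, we work throughout under condition $\mathbf{C}_1$, that is, $\hat x(k)=x(k)$. With $B_1=CB=[b_{il}]$, the prediction error is
\[
y(k+1)-\hat y(k+1)=\theta-v,\qquad \theta=B_1u_e(k),\quad v=B_1\bigl(\hat u(k)-u(k)\bigr).
\]
The perturbation $\theta$ is assumed to have a probability density function (PDF) $f$. Thus $B_1$ has rank $m$, and $v$ can be any point of $\R^m$. We identify PDFs that agree almost everywhere.

\subsection{Unpredictable Control Model}
The standing assumptions of \cite{qu} are that the components $u_{e,l}$ are independent, have symmetric PDFs, and have variances at most $\sigma_{u,l}^2$, where $\sigma_{u,l}>0$. We call $f$ \emph{admissible} if it arises from such an input. In that case
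\[
\E\theta_i=0,\qquad \E\theta_i^2\le\sigma_i^2:=\sum_{l=1}^p b_{il}^2\sigma_{u,l}^2 .
\]
Writing $|\cdot|$ for the volume of a set, put
\[
a_i=\sqrt3\,\sigma_i,\qquad a=\min_i a_i,\qquad K=\prod_{i=1}^m[-a_i,a_i],\qquad c=\frac1{|K|}.
\]
Let $U$ have the uniform PDF $f^U=c\mathbf 1_K$. Its components are independent, and $\E U_i^2=\sigma_i^2$.

\subsection{Problem of Interest}
The designer wants to minimize the success probability of the best prediction,
\[
Q_\alpha(f)=\sup_{v\in\R^m}\PP(\|\theta-v\|\le\alpha).
\]
If $V_\alpha$ is the volume of a Euclidean ball of radius $\alpha$, then
\begin{equation}\label{eq:QU}
Q_\alpha(f^U)=cV_\alpha\qquad(0<\alpha\le a).
\end{equation}

\begin{definition}[Optimal for small radii]\label{def:opt}
A member $f^*$ of a class of PDFs is optimal for small radii if, for each $f$ in the class, there is $\alpha_0\in(0,a]$ such that $Q_\alpha(f)\ge Q_\alpha(f^*)$ for all $\alpha\in(0,\alpha_0]$.
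\end{definition}

Read in the order described in the introduction, \cite[Theorem~2]{qu} asks for this inequality with $f^*=f^U$, for each continuous admissible $f$ and at least one $\alpha\in(0,a]$.

The constraints displayed in problem $\mathbf P_2^0$ of \cite{qu} define a larger class, which we call the \emph{relaxed class}. They require only $f(z)=f(-z)$ and entrywise covariance bounds $\underline\Sigma\le\Sigma\le\overline\Sigma$, where $\underline\Sigma_{ij}\le0\le\overline\Sigma_{ij}$ and $\overline\Sigma_{ii}=\sigma_i^2$. In particular, every even PDF with covariance $\diag(\sigma_i^2)$ belongs to the relaxed class.

\section{Optimality of Uniform Unpredictable Control}\label{sec:main}

\subsection{Optimal Distribution for Small Radii}

\begin{theorem}\label{thm:main}
Let $\theta$ have PDF $f\neq f^U$ and independent components with $\E\theta_i^2\le\sigma_i^2$. Then there is $\alpha_0\in(0,a]$, depending on $f$, such that
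\[
Q_\alpha(f)>Q_\alpha(f^U)\qquad\text{for all }\alpha\in(0,\alpha_0].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The model assumes independence for $u_e$, whereas Theorem~\ref{thm:main} uses it for $\theta$. The passage is immediate if $m=1$, or if $B_1$ is diagonal as in the double integrator of \cite{qu}. For general $B_1$, either of two premises of \cite{qu} suffices. One is that $f^U$ is feasible, without which it cannot be an optimal solution. The other, asserted in \cite[Section~2.2]{qu}, is that admissible PDFs are even in each coordinate.

\begin{proposition}\label{prop:ind}
Suppose that (a) $f^U$ is admissible, or that (b) every admissible PDF is even in each coordinate. Then every admissible PDF has independent components.
\end{proposition}
\begin{proof}
It suffices to show $b_{il}b_{jl}=0$ for all $l$ and $i\ne j$, since different components of $\theta$ then depend on disjoint sets of inputs. Zero columns of $B_1$ may be discarded.

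(a) Take an input that produces $f^U$, and put $r_l=\esssup u_{e,l}>0$. By independence and symmetry,
\[
a_i=\esssup\theta_i=\sum_l r_l|b_{il}|,\qquad
a_i+a_j=\esssup(\theta_i\pm\theta_j)=\sum_l r_l|b_{il}\pm b_{jl}|.
\]
Hence each $r_l$ is finite, and $|b_{il}\pm b_{jl}|=|b_{il}|+|b_{jl}|$ for both signs. This gives $b_{il}b_{jl}=0$.

(b) For every choice of input variances $s_l\in(0,\sigma_{u,l}^2]$ we have $0=\E\theta_i\theta_j=\sum_l b_{il}b_{jl}s_l$. So every coefficient vanishes.
\end{proof}

Consequently, \emph{whenever $f^U$ is admissible, it is the unique admissible PDF that is optimal for small radii.} This is \cite[Theorem~2]{qu} in the sense explained after Definition~\ref{def:opt}, with a strict inequality and without continuity.

\begin{remark}
If some column of $B_1$ has two nonzero entries, the proof above shows that both premises fail. No permitted input then produces $f^U$, so it is not a solution of the design problem. We do not determine the optimum for such systems.
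\end{remark}

\subsection{Performance at a Fixed Radius}
The threshold in Theorem~\ref{thm:main} depends on the competitor. The same weight also gives a bound that does not.

\begin{theorem}\label{thm:gap}
Let $\theta$ have PDF $f$ and independent zero-mean components with $\E\theta_i^2\le\sigma_i^2$. For every $\alpha\in(0,a]$,
\[
Q_\alpha(f)\ge(1-\kappa\alpha^2)\,Q_\alpha(f^U),\qquad
\kappa=\frac1{2(m+2)}\sum_{i=1}^m\frac1{\sigma_i^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Thus the ratio of $\inf_fQ_\alpha(f)$ over this class to $Q_\alpha(f^U)$ tends to $1$ as $\alpha\to0$. The factor $1-\kappa\alpha^2$ cannot be replaced by $1$, even for a scalar system.

\begin{theorem}\label{thm:comb}
Let $m=p=1$ and $B_1=1$. For every $\alpha\in(0,a]$ there is a continuous admissible PDF $f$ with variance $\sigma_1^2$ and $Q_\alpha(f)<Q_\alpha(f^U)$.
\end{theorem}
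\begin{proof}
See Appendix~\ref{app:comb}.
\end{proof}

\subsection{Optimal Distribution of the Relaxed Problem}
Without independence, an ellipsoid takes the place of the box, in agreement with \cite{hen,ball,bm}. Let
\[
q(z)=\sum_{i=1}^m\frac{z_i^2}{\sigma_i^2},\qquad D=\{z:q(z)\le m+2\},\qquad f^D=\frac{\mathbf 1_D}{|D|}.
\]

\begin{theorem}\label{thm:ell}
In the relaxed class, $f^D$ is the unique PDF that is optimal for small radii. If $m\ge2$, there is also a continuous PDF $f$, even in each coordinate and with covariance $\diag(\sigma_i^2)$, such that $Q_\alpha(f)<Q_\alpha(f^U)$ for all $\alpha\in(0,a]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ell}.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:comb} and~\ref{thm:ell}, in every dimension and at every fixed $\alpha\in(0,a]$, some continuous PDF in the relaxed class does strictly better than $f^U$.
\end{remark}

\section{Numerical Results}\label{sec:num}
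The double integrator of \cite[Section~5.1]{qu} has $m=2$ and $\sigma_1^2=\sigma_2^2=1/8$. Hence $c=2/3$, $\kappa=2$ and $|D|=\pi/2$. Table~\ref{tab} evaluates the resulting formulas. At $\alpha=0.1$, no design with independent inputs lowers the success probability of the box by more than $2\%$. The disk, which needs dependent inputs, lowers it by $1-3/\pi\approx4.5\%$.

\begin{table}[ht]
\centering
\caption{Success probability of the best prediction, rounded to four decimals}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Formula & $\alpha=0.1$ & $\alpha=0.2$ & $\alpha=0.4$\\
\midrule
Uniform on the box & $\frac23\pi\alpha^2$ & 0.0209 & 0.0838 & 0.3351\\[2pt]
Lower bound, independent inputs & $\frac23\pi\alpha^2(1-2\alpha^2)$ & 0.0205 & 0.0771 & 0.2279\\[2pt]
Uniform on the disk & $2\alpha^2$ & 0.0200 & 0.0800 & 0.3200\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
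Under variance bounds, one product weight shows that the uniform box beats each other density with independent components at all sufficiently small radii. The threshold must in general depend on the competitor, and independence is needed when there are several outputs. Two questions are not settled here: the exact optimum at a fixed radius for $m\ge2$, and the optimum for independent inputs when one input drives several outputs.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $w(z)=\prod_i(a_i^2-z_i^2)^+$, which is positive in the interior of $K$ and zero elsewhere. By independence and $t^+\ge t$,
\begin{equation}\label{eq:key}
\E w(\theta)=\prod_i\E(a_i^2-\theta_i^2)^+\ \ge\ \prod_i(a_i^2-\sigma_i^2)=\E w(U).
\end{equation}
In other words, $\int_K(f-c)w\ge0$. If $f\le c$ almost everywhere on $K$, this forces $f=c$ almost everywhere on $K$. That accounts for all the mass, so $f=f^U$, which is excluded. Hence $f>c$ on a set of positive measure.

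Choose a point $v$ of this set at which the averages of $f$ over shrinking balls tend to $f(v)$. Every point will do if $f$ is continuous, and almost every point will do in general, by Lebesgue's differentiation theorem. For all sufficiently small $\alpha$, \eqref{eq:QU} gives
\[
Q_\alpha(f)\ge\int_{\|z-v\|\le\alpha}f(z)\dd z>cV_\alpha=Q_\alpha(f^U).\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
For $h\in\R^m$ we have $\E(\theta_i+h_i)^2\le\sigma_i^2+h_i^2$. Arguing as in \eqref{eq:key}, and using $\prod_i(1-t_i)^+\ge1-\sum_it_i$ for $t_i\ge0$, we obtain
\[
\E w(\theta+h)\ge\prod_i(2\sigma_i^2-h_i^2)^+\ge\Bigl(1-\sum_i\frac{h_i^2}{2\sigma_i^2}\Bigr)\E w(U).
\]
The average of $h_i^2$ over the ball $\|h\|\le\alpha$ is $\alpha^2/(m+2)$. By Fubini's theorem,
\begin{align*}
Q_\alpha(f)\int w
&\ge\int w(v)\,\PP(\|\theta-v\|\le\alpha)\dd v\\
&=\int_{\|h\|\le\alpha}\E w(\theta+h)\dd h
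\ \ge\ (1-\kappa\alpha^2)\,V_\alpha\,\E w(U).
\end{align*}
Since $\E w(U)=c\int w$, the claim follows from \eqref{eq:QU}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:comb}}\label{app:comb}
Write $\sigma=\sigma_1$ and $a/\alpha=n+\tau_0$, with an integer $n\ge1$ and $\tau_0\in[0,1)$. For $\tau\in[0,1)$, define a symmetric variable $Y$ on the points $j\alpha$, $j=-n,\dots,n$, by
\[
\PP(Y=j\alpha)=
\begin{cases}
\tau/(n+\tau), & n-j\text{ even},\\
(1-\tau)/(n+\tau), & n-j\text{ odd}.
\end{cases}
\]
There are $n+1$ points of the first kind and $n$ of the second, so the masses sum to $1$. Any two neighboring points carry total mass $1/(n+\tau)$.

The squares of $k$ centered numbers with spacing $2$ sum to $k(k^2-1)/3$. Therefore
\[
\E Y^2=\frac{\alpha^2\,n(n+1)(n-1+3\tau)}{3(n+\tau)}<\frac{\alpha^2(n+\tau)^2}{3}.
\]
The last step is the arithmetic--geometric mean inequality for $n$, $n+1$ and $n-1+3\tau$, which have mean $n+\tau$ and are not all equal. At $\tau=\tau_0$ the right side equals $\sigma^2$. By continuity we can fix $\tau\in(\tau_0,1)$ with $0<\E Y^2<\sigma^2$.

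Let $N$ be independent of $Y$ with PDF $(1-|z|)^+$. For $\delta>0$ put
\[
\theta=s(Y+\delta N),\qquad s=\sigma\big/\sqrt{\E Y^2+\delta^2/6}.
\]
Then $\theta$ has a continuous symmetric PDF $f$ and variance $\sigma^2$. As $\delta\to0$, $s$ tends to a limit greater than $1$, so we can fix $\delta$ with $s(\alpha-\delta)>\alpha$.

Given $Y=j\alpha$, the variable $\theta$ lies in $I_j=[sj\alpha-s\delta,\,sj\alpha+s\delta]$. The gap between $I_j$ and $I_{j+2}$ is $2s(\alpha-\delta)>2\alpha$. An interval of length $2\alpha$ thus meets at most two of the $I_j$, and these are neighbors. Hence
\[
Q_\alpha(f)\le\frac1{n+\tau}<\frac1{n+\tau_0}=\frac\alpha a=Q_\alpha(f^U).\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:ell}}\label{app:ell}
Let $Z$ have PDF $f^D$. It is even in each coordinate and has covariance $\diag(\sigma_i^2)$, so $f^D$ belongs to the relaxed class. Put $w_D=(m+2-q)^+$. For every $\theta$ with PDF $f$ in that class,
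\[
\E w_D(\theta)\ge m+2-\E q(\theta)\ge2=\E w_D(Z).
\]
Apply the argument following \eqref{eq:key} with $(D,w_D,1/|D|)$ in place of $(K,w,c)$. It shows that every such $f\ne f^D$ exceeds $1/|D|$ on a set of positive measure, and that
$Q_\alpha(f)>V_\alpha/|D|\ge Q_\alpha(f^D)$
for all sufficiently small $\alpha$. This proves the first claim.

If $m\ge2$, then $f^U\ne f^D$, so taking $f=f^U$ gives $c>1/|D|$. Choose $t\in(0,1)$ with $t^{-m}/|D|<c$. Let $G$ be a centered Gaussian vector with covariance $\diag(\sigma_i^2)$, independent of $Z$, and put
\[
\theta=tZ+\sqrt{1-t^2}\,G.
\]
Its PDF $f$ is continuous and even in each coordinate, and its covariance is $\diag(\sigma_i^2)$. Being an average of translates of the PDF of $tZ$, it is bounded by $t^{-m}/|D|<c$. Hence $Q_\alpha(f)<cV_\alpha=Q_\alpha(f^U)$ for every $\alpha\in(0,a]$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{qu}
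C.~Qu, J.~He, J.~Li, and X.~Duan.
Optimal unpredictable control for linear systems.
arXiv:2508.14686, 2025.

\bibitem{he18}
J.~He, L.~Cai, and X.~Guan.
Preserving data-privacy with added noises: Optimal estimation and privacy analysis.
\emph{IEEE Transactions on Information Theory}, 64(8):5677--5690, 2018.

\bibitem{li20}
J.~Li, J.~He, Y.~Li, and X.~Guan.
Unpredictable trajectory design for mobile agents.
In \emph{2020 American Control Conference}, pages 1471--1476, 2020.

\bibitem{he22}
J.~He et al.
I can read your mind: Control mechanism secrecy of networked dynamical systems under inference attacks.
arXiv:2205.03556, 2022.

\bibitem{qu22}
C.~Qu et al.
Multi-period optimal control for mobile agents considering state unpredictability.
arXiv:2206.09330, 2022.

\bibitem{bg}
S.~G. Bobkov and F.~G\"otze.
Berry--Esseen bounds in local limit theorems.
arXiv:2407.20744, 2024.

\bibitem{ll}
E.~H. Lieb and M.~Loss.
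\emph{Analysis}, second edition.
American Mathematical Society, 2001.

\bibitem{paa}
J.~P\"a\"akk\"onen.
Uniform noise minimises maximal leakage under an absolute-moment budget: A Hartley-type law.
arXiv:2612.01399, 2026.

\bibitem{hen}
D.~Hensley.
Slicing convex bodies---bounds for slice area in terms of the body's covariance.
\emph{Proceedings of the American Mathematical Society}, 79(4):619--625, 1980.

\bibitem{ball}
K.~Ball.
Logarithmically concave functions and sections of convex sets in $\R^n$.
\emph{Studia Mathematica}, 88:69--84, 1988.

\bibitem{bm}
S.~Bobkov and M.~Madiman.
The entropy per coordinate of a random vector is highly constrained under convexity conditions.
\emph{IEEE Transactions on Information Theory}, 57(8):4940--4954, 2011.

\bibitem{jv}
O.~Johnson and C.~Vignat.
Some results concerning maximum R\'enyi entropy distributions.
arXiv:math/0507400, 2005.

\bibitem{bc}
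S.~G. Bobkov and G.~P. Chistyakov.
On concentration functions of random variables.
\emph{Journal of Theoretical Probability}, 28:976--988, 2015.

\bibitem{fhs}
R.~D. Foley, T.~P. Hill, and M.~C. Spruill.
A generalization of L\'evy's concentration-variance inequality.
\emph{Probability Theory and Related Fields}, 86:53--62, 1990.

\end{thebibliography}

\end{document}
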